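# Segment Lower Bounds for Time-optimal Paths of a Two-Wheel Satellite with Nonzero Angular Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite with two speed-limited reaction wheels and zero total angular momentum is a convexified Reeds–Shepp (CRS) vehicle on a sphere. Li, Kumar, Darbha, and Zhou bound its time-optimal paths by six segments. A theorem of Billig gives five, or four when the two rate limits are equal. We study whether these bounds survive when the momentum is not zero. For all inertias outside an explicit hypersurface and all sufficiently small nonzero momenta, the worst-case number of segments is exactly six if the rate limits differ, and exactly seven if they are equal. We also prove a lower bound that grows linearly with the momentum. Consequently, a bound independent of the momentum exists if and only if the three principal moments of inertia coincide.

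## I. Introduction

A bound on the number of segments of a time-optimal path reduces motion planning to a search over finitely many path types. Li, Kumar, Darbha, and Zhou [1] obtain such a bound for the spherical CRS vehicle: six segments suffice. Their first application is a satellite with two reaction wheels, which has the CRS kinematics once its total angular momentum is neglected.

Reaction wheels cannot change the total momentum, and in practice it is not exactly zero. We therefore restore it to the model of [1] and ask how many segments are needed. Let $U\ge1$ be the ratio of the two rate limits. Let $N$ be the least number such that any two attitudes are joined by a time-optimal path with at most $N$ segments. Our contributions are the following.

1) For every inertia and all sufficiently small momenta, $N\le6$ if $U>1$, and $N\le7$ if $U=1$.

2) Both bounds are attained for all sufficiently small nonzero momenta, provided the inertia satisfies the single inequation (5). Under this condition, the bound six cannot be lowered for $U>1$, and it fails for $U=1$.

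3) If the inertia is isotropic, then $N\le5$ for every momentum. Otherwise $N$ grows at least linearly with the momentum.

The lower bounds concern globally optimal paths. In each example, every optimal path has at least the stated number of segments.

Section II reviews earlier work, and Section III formulates the problem. Section IV proves the upper bounds and a selection principle. Sections V and VI construct the examples with six and seven segments. Section VII treats arbitrary momentum and collects the results in Theorem 1.

## II. Related Work

### A. Zero momentum

The planar problem goes back to Reeds and Shepp [3], and its convexification to Sussmann and Tang [4]. We use the phase portrait and several non-optimality lemmas that [1] develops for the sphere.

The best bound we know at zero momentum follows from Billig's work [2] on rotations about two fixed axes. The CRS control rectangle is the convex hull of $\pm(U,0,1)$ and $\pm(U,0,-1)$, so the CRS problem is his problem with equal costs. His Theorems 2.2 and 1.1 give $N\le5$ for $U>1$ and $N\le4$ for $U=1$.

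### B. General arc bounds and nonzero momentum

Sigalotti [5] bounds short optimal trajectories of driftless two-input systems in dimension three by five arcs, under generic bracket conditions. The model case is the Heisenberg group [6], from which we borrow a shortcut in Proposition 1. Boscain and Chitour [7] bound the number of switchings for a left-invariant single-input system on $SO(3)$. Controllability of the two-wheel satellite with nonzero momentum is studied in [8]. We are not aware of earlier segment bounds for this last system, which has a drift and is not left-invariant.

## III. Problem Formulation

### A. The satellite with momentum

Let $\mathbf R\in SO(3)$ be the attitude, $J=\mathrm{diag}(J_1,J_2,J_3)$ the inertia, and $m$ the constant total momentum. The body angular velocity satisfies
$$J\omega=\mathbf R^Tm+v_1e_1+v_2e_3,\qquad |v_i|\le v_{i,\max}.$$
The model of [1] is the case $m=0$. Write $m=|m|s$ with $|s|=1$, and put
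$$n=\mathbf R^Ts,\qquad k_i=J_3/J_i,\qquad \varepsilon=|m|/v_{2,\max}.$$
Let $\hat x$ denote the matrix of $y\mapsto x\times y$. After scaling time,
$$\dot{\mathbf R}=\mathbf R\,\big(w+\varepsilon\,\mathrm{diag}(k_1,k_2,k_3)\,n\big)^\wedge,\qquad w=(u,0,v),\quad |u|\le U,\quad |v|\le1. \tag{1}$$
We number the wheels so that $U\ge1$. As in [1], wheel speeds may jump, and only the initial and terminal attitudes are prescribed.

The drift preserves Haar measure, since its divergence is $\varepsilon\sum k_i(n\times e_i)_i=0$. The control fields are bracket generating. A system on a compact connected manifold with these two properties is controllable [9]. Optimal paths therefore exist by Filippov's theorem [10].

**Definition 1.** A *segment* is a maximal interval on which each control is either constant at one of its bounds or almost everywhere strictly between them. It is *singular* if some control is of the second kind.

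We keep the labels of [1]. The segments $L^\pm$ and $R^\pm$ have $v=\pm1$, with $u=U$ and $u=-U$ respectively, and $C$ stands for any of them. On $G^\pm$, $v=\pm1$ and $u$ is singular. On $L^0$, $u=U$ and $v$ is singular. A bar marks a switch of $v$, and a subscript is a rotation angle.

### B. A rotating frame

Replacing $\mathbf R$ by $e^{-\varepsilon k_2t\hat s}\mathbf R$ leaves $n$ unchanged and turns (1) into
$$\dot{\mathbf R}=\mathbf R\hat\Omega,\qquad \Omega=w+\varepsilon Kn,\qquad K=\mathrm{diag}(a,0,b), \tag{2}$$
where $a=k_1-k_2$ and $b=k_3-k_2$. This is a CRS vehicle whose control rectangle is shifted within its own plane. For small $\varepsilon$, the minimum time of (2) is therefore $1+O(\varepsilon)$ times the CRS time, uniformly in the endpoints.

**Lemma 1.** *If $K=0$, or if $\varepsilon$ is small, every control that is optimal for (1) is optimal for (2) between the corresponding endpoints.*

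*Proof.* Suppose the control reaches $\mathbf R_f$ at time $t_f$ in (1), and (2) can reach $e^{-\varepsilon k_2t_f\hat s}\mathbf R_f$ sooner. The minimum time of (2) is continuous, and $\Omega=0$ is admissible. So (2) can be at $e^{-\varepsilon k_2t\hat s}\mathbf R_f$ at some time $t<t_f$. This contradicts optimality for (1). ∎

In Sections IV–VI, optimality refers to (2).

### C. Applying the maximum principle

For both (1) and (2), the maximum principle [10] gives a nonzero body costate $p$ with
$$\dot p=p\times\Omega+\varepsilon\,n\times Kp,\qquad\text{equivalently}\qquad \dot P=\varepsilon\,s\times\mathbf RKp,\quad P:=\mathbf Rp. \tag{3}$$
The controls satisfy $u=U\operatorname{sgn}p_1$ where $p_1\ne0$, and $v=\operatorname{sgn}p_3$ where $p_3\neq0$. The quantities $H=p\cdot\Omega$ and $\mu=p\cdot n$ are constant. In components,
$$\dot p_1=p_2\Omega_3+\varepsilon bn_2p_3,\qquad \dot p_3=-p_2\Omega_1-\varepsilon an_2p_1,\qquad \dot p_2=p_3u-p_1v+O(\varepsilon|p|). \tag{4}$$

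For small $\varepsilon$ we have $H=(1+O(\varepsilon))(U|p_1|+|p_3|)$. If $H=0$, then (4) forces $\Omega\equiv0$. Hence $H>0$ on nonconstant extremals, and we take $H=1$ unless stated otherwise.

### D. The condition on the inertia

Put $r=(1+U^2)^{-1/2}$, $\beta=\arccos(-U^{-2})$, and $\gamma=\arcsin(1/U)$. Define
$$I_1=\int_0^\beta Ur^2(1-\cos\phi)\Big[r^2(U^2+\cos\phi)\cos\gamma+\frac rU\sin\phi\Big]d\phi,$$
$$I_3=\int_0^\beta r^2(1+U^2\cos\phi)\Big[Ur^2(1-\cos\phi)\cos\gamma-r\sin\phi\Big]d\phi.$$
Our examples with small momentum require
$$aI_1+bI_3\ne0. \tag{5}$$
The first integrand is positive on $(0,\beta)$, so (5) excludes one hypersurface of inertias for each $U$. For $U=1$ we have $I_1=-I_3=1/\sqrt2$, and (5) says that $J_1\neq J_3$.

## IV. Brief Analysis of the Optimal Paths

### A. Zero momentum

Let $\varepsilon=0$. Then $P$ and $g=|p|^2$ are constant, singular controls vanish, and $(p_1,p_3)$ lies on the diamond $U|p_1|+|p_3|=1$.

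**Definition 2.** A *visit* is a connected component of $\{t:p_1p_3=0\}$. It is *tangential* if $p_2=0$ there, and *transversal* otherwise. A *complete arc* is the part of a path between consecutive visits.

We use the following facts from [1].

- **(F1)** If $g<1$, a complete arc has angle greater than $\pi$ and is not optimal (Lemma 6 and the proof of Lemma 19 there).
- **(F2)** If $g>1$, then $p_2\neq0$, the diamond is traversed in one direction, and complete arcs have a common angle in $(0,\beta)$. Four such arcs in the pattern $CC|CC$ are not optimal (Lemmas 14–16 and 18).
- **(F3)** If $g=1$, complete arcs join adjacent vertices and have angle $\beta$. Visits with $p_1=0$ are tangential. Visits with $p_3=0$ are tangential exactly when $U=1$. The path $C_\beta GC_\beta|C_\beta$ and its reversal are not optimal, even if $G$ has length zero (Lemmas 4, 5, and 11).
- **(F4)** Both $L^+_\beta L^-_\beta$ and $R^+_\beta R^-_\beta$ produce the half-turn $Y$ about $f=(\cos\gamma,\sin\gamma,0)$ (Lemma 8 and its proof).

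**Lemma 2.** *An optimal CRS extremal has at most one visit if $g<1$, at most five if $g>1$, and at most three if $g=1$. If $g=U=1$ and it has at least two visits, it has no singular segment.*

*Proof.* For $g<1$, use (F1). For $g>1$, five complete arcs contain the pattern in (F2). For $g=1<U$, four visits enclose one of the patterns in (F3).

Let $g=U=1$. A complete arc is then a half-turn, so reversing its control gives another optimal path. Suppose a singular segment adjoins the arc. In the new path, one control is singular on one side of the junction, and the other control changes sign there. Its costate then has $p_1=p_3=0$ at the junction, which is impossible. Finally, three consecutive half-turns about the orthogonal axes $e_1\pm e_3$ compose to one such half-turn. Thus four visits cannot occur. ∎

Let $Z=\mathrm{diag}(-1,1,-1)$, and let $Y_\pm$ be the half-turns about $e_1\pm e_3$. For $U=1$, put $\tau=\pi/\sqrt2$, and let $\Gamma_0$ be the path $L^+_\pi L^-_\pi$ from $Y_+$ through $I$ to $Y_-=Y_+Z$. It has duration $2\tau$ and costate $P=e_1$. Extend it by $\Gamma_0(t+2\tau)=\Gamma_0(t)Z$.

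**Lemma 3.**

*(i) Let $U>1$ and $0<\ell<\pi-2\gamma$. The optimal CRS paths from $I$ to $e^{\ell\hat e_3}Y$ are exactly $G^+_\vartheta L^+_\beta L^-_\beta G^-_{\ell-\vartheta}$ and $G^+_\vartheta R^+_\beta R^-_\beta G^-_{\ell-\vartheta}$, with $0\le\vartheta\le\ell$.*

*(ii) Let $U=1$. Then $\Gamma_0$ is optimal on $[0,2\tau]$. Every optimal path from $Y_+$ to $Y_-$ has the form $Q\Gamma_0(t+t_0)D$, with $Q\in SO(3)$ and $D\in\{I,\mathrm{diag}(-1,-1,1)\}$.*

*Each of these paths has a unique costate with $H=1$.*

*Proof.* Take an optimal path with $\mathbf R(t_f)=\mathbf R(0)Z$, and any of its costates. Extend it by $\mathbf R(t+t_f)=\mathbf R(t)Z$. This sends $(w,p)$ to $(-w,Zp)$, so the extension is an extremal. Every piece of duration $t_f$ has displacement $Z$ and is therefore optimal.

Since $p_1(t+t_f)=-p_1(t)$, one such piece runs from $(p_1,p_3)=(0,1)$ to $(0,-1)$. In particular $g\ge1$. If $g>1$, Lemma 2 shows that this piece consists of two complete arcs. They are rotations by the same angle in $(0,\pi)$ about nonparallel axes in $e_2^\perp$. The quaternion of their product has a nonzero vector component in $e_2^\perp$, so the product is not $Z$. Hence $g=1$, and the piece is $G^+C_\beta|C_\beta G^-$.

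If $U=1$, the $G$ segments are absent by Lemma 2. Right multiplication by $\mathrm{diag}(-1,-1,1)$ exchanges $L$ and $R$, which gives (ii). The costate is determined at a switching time, where it must be a prescribed vertex with $p_2=0$.

If $U>1$, let $\ell'$ be the total length of the $G$ segments. By (F4), the displacement is $e^{\ell'\hat e_3}Y$. The least $\ell'$ for which this equals $Z$ is $\pi-2\gamma$. The paths in (i) are sub-paths of the resulting optimal paths, so they are optimal.

Conversely, prefix any optimal path to $e^{\ell\hat e_3}Y$ with $G^+_{\pi-2\gamma-\ell}$. The result is optimal for $Z$ and starts with $p=e_3$, so it has the form above. A $G$ segment determines the costate. ∎

### B. Small momentum

Convergence of paths will mean convergence of the durations, uniform convergence of the attitudes, and weak convergence of the controls. For extremals it also includes uniform convergence of the costates. By Section III-B, limits of optimal paths as $\varepsilon\to0$ are optimal CRS paths.

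**Lemma 4.** *Suppose extremals with $H=1$ converge to a CRS extremal as $\varepsilon\to0$. For small $\varepsilon$ they switch only near its visits. Near each visit, the zero set of the relevant function $p_1$ or $p_3$ is empty, a point, or a singular segment. Near a transversal visit it has at most one point.*

*Proof.* Near a visit with $p_1=0$, the control $v$ is constant, and (4) gives $\ddot p_1=u+O(|p_1|+\varepsilon)$. So $|p_1|$ is strictly convex wherever it is positive, and its zero set is connected. On that set $u=O(\varepsilon)$ almost everywhere. At a transversal visit, $\dot p_1\ne0$. The other visits are handled by $\ddot p_3=v+O(|p_3|+\varepsilon)$. ∎

**Proposition 1.** *Fix $J$ and $U$. For small $\varepsilon$, every optimal path has at most six segments if $U>1$, and at most seven if $U=1$.*

*Proof.* Suppose there are counterexamples with $\varepsilon\to0$. Normalize $|p(0)|=1$ and pass to a convergent subsequence.

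If $H$ has a positive limit, Lemma 4 bounds the number of segments by
$$1+\#\{\text{transversal visits}\}+2\,\#\{\text{tangential visits}\}.$$
By Lemma 2 and (F2), this is at most $3$ for $g<1$ and at most $6$ for $g>1$. For $g=1<U$ the two kinds of visit alternate, so it is at most $6$. For $g=U=1$ it is at most $7$.

If $H\to0$, then $|p_2|\to1$. By (4), $(p_1,p_3)$ circles the origin and spends time $(1+o(1))t_*$ in each quadrant, where $t_*=H/U$. A path with seven or more segments contains five consecutive such arcs. Up to $o(1)$, their angular velocities are $w_1,w_2,-w_1,-w_2,w_1$, for adjacent corners $w_1,w_2$ of the rectangle.

Recall that $\Omega\in e_2^\perp$. In exponential coordinates, the displacement of the five arcs has component $t_*w_1+o(t_*)$ in $e_2^\perp$, and component $t_*^2\,w_1\times w_2+o(t_*^2)$ along $e_2$. The three CRS arcs $-w_2,w_1,w_2$, each of duration $t_*$, have the same expansion. By the ball–box theorem [11], the difference can be corrected in time $o(t_*)$. So time $5t_*+o(t_*)$ can be replaced by $3t_*+o(t_*)$, a contradiction. ∎

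The paths in Lemma 3 are tied at zero momentum. The next lemma says how momentum breaks the tie. It is a version of first-order sensitivity analysis [12] and is proved in the Appendix.

**Lemma 5.** *Let $\mathbf R_0\neq\mathbf R_f$, and suppose every optimal CRS path between them has a unique costate with $H=1$. Consider (2) with momentum direction $s_\varepsilon\to s$ and endpoints*
$$e^{\varepsilon\hat\delta_0+o(\varepsilon)}\mathbf R_0,\qquad e^{\varepsilon\hat\delta_f+o(\varepsilon)}\mathbf R_f.$$
*Put $\delta=\delta_f-\delta_0$.*

*(i) Every sequence of optimal extremals with $\varepsilon\to0$ has a convergent subsequence. Among the optimal CRS paths, its limit minimizes*
$$F=P\cdot(\delta-Ms),\qquad M=\int_0^{t_f}\mathbf RK\mathbf R^T\,dt.$$

*(ii) For small $\varepsilon$, the optimal controls are exactly the optimal controls of (1) for a suitable terminal attitude.*

## V. Optimal Paths for $U>1$

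The six-segment type below is $CGC|CGC$, which is redundant at zero momentum by [1, Lemma 12].

**Proposition 2.** *If $U>1$ and (5) holds, then $N\ge6$ for all small $\varepsilon>0$.*

*Proof.* Take $\mathbf R_0=I$ and $\mathbf R_f=e^{\ell\hat e_3}Y$ as in Lemma 3(i). All optimal paths have $P=e_3$. Minimizing $F$ therefore means maximizing $s\cdot\int\mathbf RKp\,dt$, whatever $\delta$ is.

*The position of the cusp.* The $G$ segments contribute $b\ell e_3$ to this integral. Consider $L^+_\beta L^-_\beta$ starting at $I$, with duration $t_f$, and let $S=\mathrm{diag}(1,1,-1)$. It satisfies $\mathbf R(t_f-t)=YS\,\mathbf R(t)S$, and $YS$ is the reflection that fixes $f$ and $e_3$. So the component of its integral in $e_3^\perp$ is $Vf$, where
$$V=2\int_{L^+_\beta}(\mathbf R^Tf)\cdot K(\mathbf R^Te_3)\,dt=2r(aI_1+bI_3)\neq0.$$
The second equality is Rodrigues' formula for the axis $(Ur,0,r)$. The two factors in the integrand of $I_j$ are $(\mathbf R^Te_3)_j$ and $(\mathbf R^Tf)_j$.

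For $R^+_\beta R^-_\beta$ the component is $-Vf$. A preceding $G^+_\vartheta$ rotates either component by $\vartheta$ about $e_3$. Choose $s=\operatorname{sgn}(V)\,e^{(\ell/2)\hat e_3}f$. The quantity to maximize is then $\pm|V|\cos(\vartheta-\ell/2)$, with the plus sign for $L^+L^-$.

Since $\ell<\pi$, Lemma 5 shows that all optimal paths converge to $G^+_{\ell/2}L^+_\beta L^-_\beta G^-_{\ell/2}$. A control $u=\pm U$ with at most one switch cannot converge weakly to zero on an interval. By Lemma 4, every optimal path therefore contains $G^+L^+L^-G^-$ for small $\varepsilon$, with at most one more $C$ segment at each end.

*The boundary segments.* On a $G$ segment, $p_1=\dot p_1=0$, so $p=\pm e_3+O(\varepsilon)$. On a boundary $C$ segment, $|\ddot p_1|\ge U/2$. In either case
$$|p_1|=O(p_2^2+\varepsilon^2)\quad\text{at both ends of the path.} \tag{6}$$
Take $\delta_0=0$, and take $\delta\perp e_3$ parallel to neither $e_1$ nor $\mathbf R_fe_1$. By (3),
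$$\mathbf R_f\,p(t_f)=p(0)-\varepsilon\,\delta\times e_3+O(\varepsilon).$$
For small $\varepsilon$, the constant in this error term can be taken independent of $\delta$.

Fix $|\delta|$ large. If one end of the path lies on a $G$ segment, then the other end has $|p_1|\ge\varepsilon$ and $p_2=O(\varepsilon)$. This contradicts (6) for small $\varepsilon$. Hence every optimal path has six segments, and Lemma 5(ii) transfers the example to (1). ∎

## VI. Optimal Paths for $U=1$

Throughout this section, $U=1$ and $J_1\ne J_3$. All three visits of $\Gamma_0$ are tangential. We choose the data so that each of them opens into a singular segment. Put
$$A=\frac{\pi(a+b)}{8\sqrt2},\qquad B=\frac{a-b}2\neq0.$$
Choose the unit vector $s=(q,\rho,0)$ so that
$$A\rho+2Bq=0,\qquad \kappa:=-B\rho>0. \tag{7}$$
Then $\kappa qA=2B^2q^2\ge0$. Define $c=qA+\kappa\ge\kappa$ and $\eta=c/4$.

The result rests on three lemmas, which are proved below.

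**Lemma 6.** *For small $\varepsilon>0$ there are a direction $s_\varepsilon=s+O(\varepsilon)$ and an extremal $\Gamma^*$ of type $L^+G^+L^+L^0L^-G^-L^-$ with durations*
$$\eta\varepsilon,\quad \eta\varepsilon,\quad \tau+O(\varepsilon),\quad 2\eta\varepsilon,\quad \tau+O(\varepsilon),\quad \eta\varepsilon,\quad \eta\varepsilon.$$
*Its endpoints are $e^{\varepsilon\hat\delta_0+O(\varepsilon^2)}Y_+$ and $e^{\varepsilon\hat\delta_f+O(\varepsilon^2)}Y_-$, where*
$$\delta=\delta_f-\delta_0=6As+2Bq\,e_2-(4c-6\eta)e_1. \tag{8}$$

**Lemma 7.** *Optimal extremals between the endpoints of $\Gamma^*$ converge to $\Gamma_0$ as $\varepsilon\to0$.*

**Lemma 8.** *Extremals that join the endpoints of $\Gamma^*$ and converge to $\Gamma_0$ have seven segments for small $\varepsilon>0$.*

**Proposition 3.** *If $U=1$ and $J_1\neq J_3$, then $N\ge7$ for all small $\varepsilon>0$.*

*Proof.* By Lemmas 7 and 8, every optimal path between the endpoints of $\Gamma^*$ has seven segments. Apply Lemma 5(ii). ∎

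### A. Expansions near $\Gamma_0$

On the second arc of $\Gamma_0$, put $\phi=\sqrt2(t-\tau)$. The first and third components of $\mathbf R^Te_1$, $\mathbf R^Te_2$, and $\mathbf R^Te_3$ are
$$\tfrac12(1+\cos\phi,\ \cos\phi-1),\qquad -\tfrac1{\sqrt2}(\sin\phi,\ \sin\phi),\qquad \tfrac12(\cos\phi-1,\ 1+\cos\phi).$$
The first arc is the mirror image of the second under $S$. Let $M_1$ and $M_3$ be the contributions of the first and second arcs to $M$. Integration gives
$$M_1=\begin{pmatrix}3A&-B&A\\-B&2A&-B\\A&-B&3A\end{pmatrix},\qquad M_3=\begin{pmatrix}3A&-B&-A\\-B&2A&B\\-A&B&3A\end{pmatrix}. \tag{9}$$

Consider an extremal whose attitude and costate are within $O(\Lambda)$ of those of $\Gamma_0$, where $\varepsilon\le\Lambda\to0$. For $j=1,2,3$, *window $j$* consists of the times within $O(\Lambda)$ of $(j-1)\tau$. In the three windows, $p$ is close to $e_3$, $e_1$, and $-e_3$ respectively.

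Put $(\sigma,d)=(p_1,b)$ in windows 1 and 3, and $(\sigma,d)=(p_3,a)$ in window 2. Let $w_\sigma$ be the control switched by $\sigma$, and let $y=p_2+\varepsilon d\,n_2$. By (4),
$$\dot\sigma=\pm y+O(\Lambda^2),\qquad \dot y=\pm w_\sigma+O(\Lambda). \tag{10}$$
The sign is plus in window 1 and minus in the others. On singular segments, $y=O(\Lambda^2)$ and $w_\sigma=O(\varepsilon)$.

In window $j$, define
$$E_j=|p|^2-(1-\varepsilon d\mu)^2+\varepsilon^2d^2\rho^2.$$
By (3),
$$\tfrac{d}{dt}|p|^2=2\varepsilon\,s_\varepsilon\cdot(\mathbf RKp\times P). \tag{11}$$
In a window, $p$ is within $O(\Lambda)$ of an eigenvector of $K$. So $E_j$ is constant there up to $O(\varepsilon\Lambda^2)$.

From $H=1$ and $\mu=p\cdot n$, the large component of $p$ has modulus
$$1-\varepsilon d\mu-|\sigma|+\varepsilon d\,n_2p_2+O(\varepsilon|\sigma|).$$
Squaring this and using $n_2^2=\rho^2+O(\Lambda)$ gives
$$y^2-2|\sigma|=E_j+O(\Lambda^3+\Lambda|\sigma|). \tag{12}$$

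### B. The reference extremal

*Proof of Lemma 6.* For the moment, let $(q,\rho,0)$ be any unit vector. Start at $\mathbf R=I$, with $p$ near $e_1$ determined by $H=1$ and $p_3=\dot p_3=0$. The equation $\ddot p_3=0$ defines a smooth feedback $v=O(\varepsilon)$. Follow this $L^0$ segment for time $\eta\varepsilon$. Then apply $(u,v)=(1,-1)$ until $p_1$ reaches its nondegenerate minimum, a time $\tau+O(\varepsilon)$ later.

The minimum value is smooth in $(\varepsilon,q,\rho)$. On this arc, (12) holds in window 3 with $\sigma$ in place of $|\sigma|$. By (9) and (11),
$$E_3-E_2=-2\varepsilon A\rho+2\varepsilon(b-a)q+O(\varepsilon^2).$$
Since $E_2=O(\varepsilon^3)$, the minimum value is $\varepsilon(A\rho+2Bq)+O(\varepsilon^2)$. Divide it by $\varepsilon$. At $\varepsilon=0$ the quotient has a simple zero on the unit circle at the point (7). The implicit function theorem gives $s_\varepsilon\perp e_3$ for which the minimum is exactly zero.

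For this choice, $p_1=\dot p_1=0$ at the end of the arc. The convexity in Lemma 4 and closeness to $\Gamma_0$ show that $p_1>0>p_3$ inside the arc. Continue with $G^-$ and then $L^-$, each for time $\eta\varepsilon$. Finally, reflect by the symmetry
$$(t,\mathbf R,p,u,v)\mapsto(-t,S\mathbf RS,Sp,u,-v)$$
of (2) and (3). This gives the extremal $\Gamma^*$.

Write the duration of the long arc as $\tau+\alpha\varepsilon+O(\varepsilon^2)$. We compute to first order in $\varepsilon$. Initially $P_2=-\varepsilon a\rho$. By (3) and (9), $P_2=\varepsilon(qA-a\rho)$ at the end of the long arc. The attitude there is $e^{\varepsilon\hat x}Y_-$, with
$$x=M_3s+\eta e_1+\alpha(e_1-e_3).$$
Therefore
$$0=y=-P_2+\varepsilon x_3-\varepsilon b\rho=\varepsilon(3B\rho-2qA-\alpha),$$
so $\alpha=-3\kappa-2qA$. Adding the displacements of all seven segments gives $\delta=(M_1+M_3)s+(2\alpha+6\eta)e_1$. By (7) and (9), this is (8). ∎

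*Proof of Lemma 7.* Take a path $Q\Gamma_0(t+t_0)D$ from Lemma 3(ii). The matrix $K$ commutes with $Z$ and $D$, so the integrand of $M$ has period $2\tau$. Hence $M=Q(M_1+M_3)Q^T$ and $P=Qe_1$. By (8) and (9),
$$F=-(4c-6\eta)Q_{11}-2\kappa Q_{22}+2Bq\,(Q_{12}+Q_{21}).$$
The matrix
$$\Sigma=\begin{pmatrix}4c-6\eta&-2Bq\\-2Bq&2\kappa\end{pmatrix}$$
is positive definite, since $\kappa>0$ and its determinant is $5c\kappa-2\kappa qA>0$.

Let $\theta_1,\theta_2>0$ be its eigenvalues, with orthonormal eigenvectors $x_1,x_2\in e_3^\perp$. Then $F=-\sum\theta_i\,x_i\cdot Qx_i$, which is minimal only at $Q=I$. If $Q=I$, then $p(0)=e_3$. So $t_0$ is a multiple of the period $4\tau$ of $\Gamma_0$, and $\mathbf R(0)=Y_+$ forces $D=I$. Thus $\Gamma_0$ is the only minimizer of $F$, and Lemma 5(i) applies. ∎

### C. Extremals with the same endpoints

*Proof of Lemma 8.* Take a sequence of such extremals. It suffices to find a subsequence whose members have seven segments. Let $\Lambda$ be the sum of three quantities:

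- $\varepsilon$;
- $|P(0)-e_1|$;
- the largest distance from a switching time, or from $t_f$, to $\{0,\tau,2\tau\}$.

By Lemma 4, $\Lambda\to0$, and Section VI-A applies. We do not yet know that $\Lambda=O(\varepsilon)$. Write $\Delta$ for the difference between a quantity and its value on $\Gamma^*$.

*Step 1: the costate.* By (3), $\Delta P$ is constant in time up to $O(\varepsilon\Lambda)$. Since $\sigma$ vanishes somewhere in window 2, (12) gives $E_2=O(\Lambda^2)$. On $\Gamma^*$ all $E_j$ are $O(\varepsilon^3)$, and (11) gives $\Delta(E_j-E_2)=O(\varepsilon\Lambda)$. Hence $E_j=O(\Lambda^2)$ and $\sigma=O(\Lambda^2)$ in every window.

Now $\sigma(0)=P(0)\cdot\mathbf R(0)e_1$ with $\mathbf R(0)e_1=e_3+O(\varepsilon)$, and $\Delta|P|^2=O(\Lambda^2)$. It follows that
$$\Delta P=-\lambda e_2+O(\Lambda^2)$$
for some $\lambda=O(\Lambda)$. At both ends of the path, $y=\lambda-\eta\varepsilon+O(\Lambda^2)$.

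*Step 2: the attitude.* Equalities in this step hold up to $O(\Lambda^2)$. Let $t_j\ge0$ be the duration of the singular segment in window $j$. By Lemma 4, the value $u=-1$ can occur only on the first or the last segment. Let $\ell_1,\ell_3\ge0$ be the times it is used there. Put
$$\xi_j=t_j+2\ell_j-\eta\varepsilon\quad(j=1,3),\qquad h=\tfrac12(\xi_1+\xi_3).$$

Across window 1 we have $\int\Delta u\,dt=-\xi_1$. This rotates the attitude in space by
$$-\xi_1e_3=\xi_1e_1-\xi_1(e_1+e_3).$$
So the first long arc is that of $\Gamma^*$, rotated by $\xi_1$ about $e_1$ and delayed by $\xi_1$. Arguing backward from the terminal attitude, the second long arc is rotated by $-\xi_3$ about $e_1$.

In window 2, write $\mathbf R=\exp(\chi\hat e_1-z\hat e_3)$. Then $\dot\chi=1+O(\Lambda)$, $\dot z=-v+O(\Lambda)$, and $y=z-\lambda$. The two long arcs lie on the lines
$$\chi+z=\xi_1-\eta\varepsilon,\qquad \chi-z=\eta\varepsilon-\xi_3.$$
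Let $y_2$ be the value of $y$ at the first zero of $\sigma$ in this window. The path passes from one line to the other at height $z=\lambda+y_2$, in time $t_2$. Therefore
$$h=\eta\varepsilon+\lambda+y_2-t_2/2. \tag{13}$$
Outside the rotated copies of the long arcs, the signed times spent in the three windows change by $\xi_1$, $-2h$, and $\xi_3$. In particular, $\Delta t_f=O(\Lambda^2)$.

*Step 3: passage between windows.* We linearize the integral of (11) over the first long arc. Its change is $2\varepsilon\,s\cdot X+O(\varepsilon\Lambda^2)$, where
$$X=\xi_1e_1\times(M_1e_1\times e_1)-\lambda(M_1e_2\times e_1+M_1e_1\times e_2).$$
By (9), $s\cdot X=\kappa\xi_1+(qA-\kappa)\lambda$. Since $\Delta\mu=-\rho\lambda+O(\Lambda^2)$, the terms involving $\mu$ add $4\varepsilon\kappa\lambda$ to $E_2-E_1$. The second arc is symmetric. Hence
$$E_2-E_j=2\varepsilon(c\lambda+\kappa\xi_j)+O(\varepsilon\Lambda^2),\qquad j=1,3. \tag{14}$$

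*Step 4: the endpoint conditions.* In the three windows, $\mathbf RKp$ equals $be_1$, $ae_1$, and $be_1$, up to $O(\Lambda)$. By Step 2, up to $O(\Lambda^2)$,
$$\begin{aligned}\Delta\!\int\mathbf RKp\,dt&=\xi_1e_1\times M_1e_1-\xi_3e_1\times M_3e_1-\lambda(M_1+M_3)e_2-4Bh\,e_1\\&=\big(2B\lambda-4Bh,\ -4A\lambda-2Ah,\ -B(\xi_1-\xi_3)\big).\end{aligned}$$
Let $\Pi=\Delta\big(P(t_f)-P(0)\big)$. By (3), up to $O(\varepsilon\Lambda^2)$,
$$\Pi_1=\varepsilon\kappa(\xi_1-\xi_3),\qquad \Pi_3=-\varepsilon\big[(4qA-2\kappa)\lambda+2(c+\kappa)h\big].$$
The endpoints satisfy
$$(\mathbf R(0)+\mathbf R(t_f))e_1=-\varepsilon\delta\times e_3+O(\varepsilon^2),\qquad (\mathbf R(0)+\mathbf R(t_f))e_3=-\varepsilon\delta\times e_1+O(\varepsilon^2).$$

Let $\sigma_1=p_1(0)$ and $\sigma_3=p_1(t_f)$. On $\Gamma^*$ they are equal, with value $\eta^2\varepsilon^2/2+O(\varepsilon^3)$. Since $p_1=P\cdot\mathbf Re_1$,
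$$\Delta(\sigma_1+\sigma_3)=-\varepsilon\lambda\,\delta\cdot e_1-\Pi_3+O(\varepsilon\Lambda^2).$$
Substituting (8) and $c=4\eta$ gives
$$\sigma_1+\sigma_3=\eta^2\varepsilon^2+2\varepsilon\big[\eta\lambda+(c+\kappa)h\big]+O(\varepsilon\Lambda^2). \tag{15}$$

Next, equate $H=|p_1|+|p_3|+\varepsilon\,p\cdot Kn$ at the two ends. Since $Ke_2=0$, the last term differs from its value on $\Gamma^*$ by $O(\varepsilon\Lambda^2)$. To this accuracy,
$$|\sigma_1|-|\sigma_3|=-\Delta\big(p_3(0)+p_3(t_f)\big)=\Pi_1-\varepsilon\lambda\,\delta\cdot e_3.$$
As $\delta\cdot e_3=0$, we obtain
$$|\sigma_1|-|\sigma_3|=\varepsilon\kappa(\xi_1-\xi_3)+O(\varepsilon\Lambda^2). \tag{16}$$
The errors in (15) and (16) carry a factor $\varepsilon$. This will let us exclude the case $\Lambda\gg\varepsilon$.

*Step 5: the limit system.* Divide $\lambda,t_j,\ell_j,\xi_j,h,y_2$ by $\Lambda$, and divide $E_j,\sigma_j$ by $\Lambda^2$. Pass to a convergent subsequence and use the same letters for the limits. Let $\nu=\lim\eta\varepsilon/\Lambda\ge0$.

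By (10) and (12), $y_2\ge0$, $t_2y_2=0$, and $E_2=y_2^2$. Equations (13) and (14) become, for $j=1,3$,
$$\xi_j=t_j+2\ell_j-\nu,\qquad h=\tfrac12(\xi_1+\xi_3)=\nu+\lambda+y_2-t_2/2, \tag{17}$$
$$y_2^2-E_j=8\nu(\lambda+\kappa\xi_j/c). \tag{18}$$

At either end, $y=\lambda-\nu$ and $2|\sigma_j|=(\lambda-\nu)^2-E_j$. Moving inward from that end, $y$ increases at unit rate on an $L$ segment and decreases at unit rate on an $R$ segment. An $R$ segment ends with $\sigma=0$ and $y\ge0$. So when it is present, $\ell_j\le\lambda-\nu$ and $E_j=(\lambda-\nu-\ell_j)^2$. Whether or not it is present,
$$|\sigma_j|-\sigma_j=\ell_j(2\lambda-2\nu-\ell_j).$$
Substituting these relations and (18) into the limit of (15) gives
$$\lambda^2+4\nu\lambda-y_2^2=8\nu h+\sum_{j=1,3}\ell_j(2\lambda-2\nu-\ell_j). \tag{19}$$

We also have four implications for $j=1,3$.

- **(a)** If $E_j<0$, then $t_j=\ell_j=0$. Indeed, by (12), $\sigma$ has no zero in window $j$.
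- **(b)** If $\lambda\le\nu$, then $\ell_j=0$ and $E_j\le0$. The second claim follows from (12) at a point where $y=0$.
- **(c)** If $\lambda>\nu$ and $\ell_j=0$, then $t_j=0$, because $y$ stays positive.
- **(d)** If $\lambda>0$ and $h\ge\nu$, then $\ell_1=\ell_3=0$.

To prove (d), suppose some $\ell_j>0$. Along the sequence $\sigma_j<0$, so $\sigma_1+\sigma_3\le\big||\sigma_1|-|\sigma_3|\big|$. Insert (15) and (16), divide by $2\varepsilon\Lambda$, and take the limit. Since $\xi_1,\xi_3\ge-\nu$,
$$\eta\lambda+(c+\kappa)h\le\tfrac\kappa2|\xi_1-\xi_3|\le\kappa(h+\nu).$$
As $\kappa\le c$ and $\lambda>0$, this gives $h<\nu$, which proves (d).

*Step 6: solving the limit system.*

*Case 1: $\lambda>0$ and $h<\nu$.* By (17), $\nu>0$ and $t_2>0$, so $y_2=0$. Each $\xi_j$ is negative, by (18) if $E_j\ge0$ and by (a) otherwise. Hence $h<0$ and $2\ell_j<\nu$. The right side of (19) is then less than $2\nu\lambda$, while the left side exceeds $4\nu\lambda$. This case is impossible.

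*Case 2: $\lambda>0$ and $h\ge\nu$.* By (d), $\ell_1=\ell_3=0$. If $\lambda\le\nu$, then (19) gives $8\nu^2\le5\nu^2$ with $\nu>0$. If $\lambda>\nu$, then (c) gives $h=-\nu$, so $h=\nu=0$. Then $t_2>0$ and $y_2=0$, and (19) gives $\lambda=0$. This case is also impossible.

*Case 3: $\lambda\le0$.* By (b), $\ell_j=0$ and $E_j\le0$ for $j=1,3$.

Suppose $\nu=0$. Then (18) gives $y_2=0$, (19) gives $\lambda=0$, and (17) gives $t_1=t_2=t_3=0$. By (10) and Step 2, all three terms in the definition of $\Lambda$ are then $o(\Lambda)$. This is absurd, so $\nu>0$.

Now (18) gives $\xi_j\ge0$, so $h\ge0$. By (17), $|\lambda|\le\nu+y_2$, which implies $\lambda^2-y_2^2\le2\nu|\lambda|$. Equation (19) then yields $8\nu h\le-2\nu|\lambda|$. Therefore $\lambda=h=y_2=\xi_1=\xi_3=0$, and
$$t_1=t_3=\nu,\qquad t_2=2\nu.$$

All three singular segments are thus present. At both ends $y=-\nu\ne0$, so neither end lies on a singular segment. The paths have seven segments. ∎

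## VII. Optimal Paths for Arbitrary Momentum

The last lower bound uses the classical energy balance of a gyrostat. Singular controls need not be constant, so we must also bound the energy gained on a singular segment.

**Proposition 4.** *For all $J$, $U$, and $\varepsilon$,*
$$N\ \ge\ \frac{\varepsilon\,(\max_ik_i-\min_ik_i)}{8\pi\sqrt{1+U^2}}. \tag{20}$$

*Proof.* Let $W(n)=\frac\varepsilon2\,n\cdot Kn$. Since $\dot n=n\times\Omega$,
$$\dot W=(\Omega-w)\cdot\dot n=-w\cdot\dot n. \tag{21}$$
We claim that $W$ changes by at most $4\pi\sqrt{1+U^2}$ on any segment of an extremal.

If both controls are constant, this follows at once from (21). If both are singular, then $p_1=p_3=0$. Equation (4) then gives $\Omega=0$, so $n$ is constant.

Suppose $u$ is singular and $v=\pm1$; the remaining case is symmetric. Then $p_1=0$, so
$$H=p_3\Omega_3,\qquad \mu=p_2n_2+p_3n_3,\qquad p_2\Omega_3+\varepsilon bn_2p_3=0,$$
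where $\Omega_3=v+\varepsilon bn_3$. If $H=0$, these equations and $p\ne0$ force $\Omega_3=0$. If $H\neq0$, they give
$$H\,(n_3\Omega_3-\varepsilon bn_2^2)=\mu\,\Omega_3^2.$$
In both cases, $n$ stays in the zero set of a nonzero polynomial in $(n_2,n_3)$ of degree at most two. This set meets almost every great circle in at most four points. By Crofton's formula, its length on the sphere is at most $4\pi$.

The set is a finite union of points and smooth arcs. By (21), the derivative of $W$ with respect to arc length has modulus at most $\sqrt{1+U^2}$ at almost every point that $n$ passes through. The range of $W$ on the segment is therefore an interval of length at most $4\pi\sqrt{1+U^2}$, however often $n$ retraces the curve. This proves the claim.

Choose the endpoints so that $n$ runs from a minimizer of $W$ to a maximizer. The total change of $W$ is $\frac\varepsilon2(\max k_i-\min k_i)$, and (20) follows. ∎

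**Theorem 1.** *Consider the satellite (1) with fixed inertia $J$ and $U\ge1$.*

*(i) There is $\varepsilon_0(J,U)>0$ such that, for $0<\varepsilon<\varepsilon_0$, we have $N\le6$ if $U>1$ and $N\le7$ if $U=1$. If (5) holds, then in this range*
$$N=6\quad(U>1),\qquad N=7\quad(U=1).$$

*(ii) If $J_1=J_2=J_3$, then $N\le5$ for every $\varepsilon$. Otherwise $N\to\infty$ as $\varepsilon\to\infty$, at least at the rate (20).*

*Proof.* Part (i) follows from Lemma 1 and Propositions 1–3. For isotropic inertia, $K=0$ and (2) is the CRS system. By Lemma 1, an optimal control of (1) is CRS-optimal. By [2], it can be replaced by a control with the same endpoint and duration and at most five segments. The last assertion is Proposition 4. ∎

**Remark 1.** The threshold $\varepsilon_0$ must depend on the inertia. For a slender satellite with $J_1=J_3$ and $J_2/J_3\to0$, the right side of (20) is unbounded at any fixed $U$ and $\varepsilon>0$.

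## VIII. Conclusion

At zero momentum, the six-segment bound of [1] can be lowered to five, or to four for equal rate limits [2]. Under condition (5), arbitrarily small momentum removes this improvement. The exact number becomes six for unequal rate limits and seven for equal ones. Unless the inertia is isotropic, no finite list of path types serves for all momenta.

Two cases remain open. We have not determined $N$ for small momentum when a non-isotropic inertia violates (5), which includes $U=1$ with $J_1=J_3\ne J_2$. We also have no upper bound to match (20) for large momentum.

## Appendix: Proof of Lemma 5

We first prove a correction property. Suppose paths of (2), with $\varepsilon_i\to0$, converge to an optimal CRS path that has a unique costate $P$ with $H=1$. The value $\varepsilon_i=0$ is allowed. Let $x_i\to0$ in $\mathbb R^3$. We claim that the terminal attitudes can be multiplied on the left by $e^{\hat x_i}$ at an additional time of at most $P\cdot x_i+o(|x_i|)$.

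Parametrize the controls on $[0,1]$. For an admissible control $w'$ and a real number $t'$, consider the variation
$$(w,t_f)\mapsto\big(w+\theta(w'-w),\ t_f+\theta t'\big),\qquad\theta\ge0.$$
On the limit path, its first-order endpoint displacement is
$$x=\int\mathbf R(w'-w)\,dt+\frac{t'}{t_f}\int\mathbf Rw\,dt.$$
The pairs $(x,t')$ generate a convex cone in $\mathbb R^4$. A nonzero functional $P'\cdot x-H't'$ is nonpositive on this cone exactly when $P'$ is a costate with Hamiltonian $H'$. By uniqueness, the cone contains the open half-space $t'>P\cdot x$.

Arguing along subsequences, we may assume $x_i/|x_i|\to x$. For any $\zeta>0$, the vector $(x,P\cdot x+\zeta)$ is a positive combination of four independent elements of the cone. Apply the corresponding four variations to the $i$th path. The maps from their parameters to the endpoint and duration have uniformly bounded second derivatives, and their differentials converge to an invertible matrix. The inverse function theorem realizes the change $(x_i,\ P\cdot x_i+\zeta|x_i|)$, with positive parameters for large $i$. Since $\zeta$ is arbitrary, the claim follows.

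(i) Let $t_\varepsilon$ and $t_0$ be the perturbed and CRS minimum times. A subsequence of optimal paths converges to an optimal CRS path $\Gamma$. Their costates, normalized by $|p(0)|=1$, converge along a further subsequence to a costate of $\Gamma$. This limit has $H>0$, so they also converge under the normalization $H=1$.

Run the control of any optimal CRS path $\Gamma'$ in (2), starting from the perturbed initial attitude. To reach the perturbed target, it needs the correction $\varepsilon(\delta-M's)+o(\varepsilon)$, where $M'$ is the matrix $M$ of $\Gamma'$. Hence
$$t_\varepsilon\le t_0+\varepsilon F(\Gamma')+o(\varepsilon).$$
Conversely, run the perturbed optimal controls in the CRS system from $\mathbf R_0$. They need the correction $-\varepsilon(\delta-Ms)+o(\varepsilon)$. Hence
$$t_0\le t_\varepsilon-\varepsilon F(\Gamma)+o(\varepsilon).$$
The two inequalities give $F(\Gamma)\le F(\Gamma')$.

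(ii) Let $\mathbf R_f^\varepsilon$ be the target in (2). In (1), take the target $e^{\varepsilon k_2t_\varepsilon\hat s_\varepsilon}\mathbf R_f^\varepsilon$, which can be reached at time $t_\varepsilon$. Suppose that, along a sequence $\varepsilon\to0$, it can be reached at times $t'<t_\varepsilon$.

In the rotating frame, these paths miss $\mathbf R_f^\varepsilon$ by a rotation of angle $\varepsilon k_2(t_\varepsilon-t')$. A subsequence converges to an optimal CRS path. The correction property gives $t_\varepsilon\le t'+O(\varepsilon)(t_\varepsilon-t')$, a contradiction. So the minimum time in (1) is $t_\varepsilon$, and the two problems have the same optimal controls. ∎
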